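# Capacity and Power Loss of Amplitude-Limited OFDM on an Arbitrary Set of Subcarriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the capacity of amplitude-limited OFDM depends on *which* subcarriers are used. Under a power constraint only their number matters. Under an amplitude constraint, for both radio frequency (RF) and optical (OC) channels, their arithmetic matters too. We prove that the capacity per subcarrier stays bounded away from zero if and only if a non-vanishing fraction of the third-order intermodulation products falls on active subcarriers. For every allocation, we determine the high-SNR power loss in decibels up to a factor of two and lower-order terms, and both ends of this range are attained. For $n$ random subcarriers out of $N\le n^2$, the loss is a factor $(1+o(1))\log(N/n)$ as $N/n\to\infty$, which is asymptotically the worst possible.

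## 1 Introduction

Shannon's capacity formula for the Gaussian channel with a power constraint [1] depends on the total bandwidth, and not on where that bandwidth lies. A transmitter is often limited in amplitude instead. For discrete time, this problem goes back to Smith [2]. For continuous-time OFDM, Haghighatshoar, Jung and Caire [3] bounded the capacity through the volumes of two convex encoding sets, one for RF and one for OC. On the contiguous subcarriers $1,\dots,n$, they showed that the power loss is bounded for OC and is $O(\log^2 n)$ for RF. It is in fact bounded for RF as well, by a volume estimate of Kashin [4].

Subcarriers need not be contiguous. They are scattered to gain frequency diversity, and since Babcock [5] they have been spaced irregularly so that intermodulation products miss them. In this paper, we ask which sets of subcarriers make the amplitude constraint cheap, and what it costs on the others.

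The volume of the RF encoding set has been studied in approximation theory; see [7, Sec. 2.2]. Kashin and Temlyakov [6] found its order for two-dimensional hyperbolic layers. Their argument from Gluskin's inequality [8] also bounds the loss by $O(1+\log(N/n))$ for any $n$ frequencies out of $N$. Recently, Bilyk, Neumayer and Ullrich [9] proved a small ball inequality for hyperbolic sums in all dimensions, valid outside a set of coefficients of exponentially small Gaussian measure. Our upper bounds on the volume are statements of that kind for arbitrary frequency sets. Lacunary and random frequency sets appear in [10], in the different problem of sampling the uniform norm.

In the literature on the *peak-to-average power ratio* (PAPR), Polyanskiy and Wu [11] showed that codes operating very close to the power-limited capacity must have large peaks. Boche and Farrell [12] showed that additive structure obstructs worst-case tone reservation. We know of no earlier characterization of the allocations with bounded loss, and of no asymptotic formula for random allocations.

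**Contribution.** Let $\Lambda$ be a set of $n$ subcarriers, or *tones*. Let $p_1$ be the fraction of triples $l,l',l''\in\Lambda$ with $l+l'-l''\in\Lambda$, and let $L$ be the high-SNR power loss. We prove the following for both RF and OC.

1. At any fixed SNR, the capacity per tone is bounded away from zero if and only if $p_1$ is (Propositions 5.1 and 5.2). Hence frequency plans that avoid intermodulation have vanishing spectral efficiency.
2. For a parameter $K$ defined by counting intermodulation products, $K^{1-o(1)}\le L\le K^{2+o(1)}$, and both exponents are best possible. The loss is bounded if and only if $K$ is (Proposition 5.3).
3. The loss is asymptotic to $\log(N/n)$ for $n$ random tones out of $N\le n^2$, to $\log n$ for Golomb rulers of length $O(n^2)$, and to $\log\log N$ for the primes up to $N$ (Proposition 6.3).

We also show that the RF and OC losses always agree up to an absolute factor (Proposition 3.2).

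## 2 Statement of the Problem

### 2.1 Basic Setup

Logarithms are natural, $e(u)=e^{j2\pi u}$, $[n]=\{1,\dots,n\}$, and $\langle x,z\rangle=\mathrm{Re}[z^{\sf H}x]$. We write $a\lesssim b$ if $a/b$ is at most an absolute constant. Integrals in $t$ are over $[0,1)$.

Let $\Lambda$ be a set of $n$ positive integers. A block $x\in\mathbb C^\Lambda$ has the waveform $s_x(t)=\sum_{l\in\Lambda}x_le(lt)$. The encoding sets are
$$\mathcal X_{\sf RF}=\{x:\ |s_x(t)|\le1\ \ \forall t\},\qquad \mathcal X_{\sf OC}=\{x:\ 1+\mathrm{Re}\,s_x(t)\ge0\ \ \forall t\}.$$
For $\Lambda=[n]$, these are the sets of [3].

The receiver observes $y=x+\sigma w$, where $w\sim\mathcal{CN}(0,I)$. The SNR per tone is $\rho=1/(n\sigma^2)$. In physical units $\rho=A^2/(WN_0)$, where $A$ is the amplitude and $W=n/T$ is the occupied bandwidth.

For either encoding set $\mathcal X$, the capacity per tone is $C(\rho)=\frac1n\sup I(x;y)$, over all inputs supported on $\mathcal X$. The *power loss* is
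$$L=\frac{\pi e}{n\,\mathrm{vol}(\mathcal X)^{1/n}} .$$
For $x$ uniform on $\mathcal X$, the inequality $h(y)\ge h(x)$ gives
$$\tfrac1n I(x;y)\ge\log(\rho/L). \tag{1}$$
As usual, $C(\rho)-\log(\rho/L)\to0$ as $\rho\to\infty$. Thus $L$ is the SNR penalty relative to the power-limited capacity $\log(1+\rho)$.

### 2.2 Intermodulation Products

For a set $\Gamma$ of $m$ tones, let $D_\Gamma(t)=\frac1m\sum_{l\in\Gamma}e(lt)$ and
$$p_k(\Gamma)=m\int|D_\Gamma(t)|^{2k+2}dt,\qquad k\ge1 .$$
This is the probability that $l_0+\dots+l_k-l'_1-\dots-l'_k\in\Gamma$, for independent uniform tones of $\Gamma$. We have $1\ge p_1\ge p_2\ge\cdots$ and $p_1\ge1/m$. The number $m^3p_1$ is the *additive energy* of $\Gamma$. Define
$$\kappa(\Gamma)=\min_{k\ge1}\,k\,p_k^{-1/(2k)},\qquad \kappa'(\Gamma)=\min_{k\ge1}\,k\,p_k^{-1/k}.$$
From the definitions, $p_k\le p_1$ and $e^u\ge2u$, we get
$$\max\{1,\log(1/p_1)\}\le\kappa\le p_1^{-1/2},\qquad \kappa\le\kappa'\le\kappa^2 . \tag{2}$$

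At high SNR every tone carries information, so the worst subsets of $\Lambda$ matter too. Let
$$\kappa_m=\max\{\kappa(\Gamma):\Gamma\subset\Lambda,\ |\Gamma|\ge m\},\qquad K=\Big(\prod_{m=1}^n\kappa_m\Big)^{1/n}.$$
Define $\kappa'_m$ and $K'$ in the same way from $\kappa'$. Then $\kappa(\Lambda)\le K\le K'\le K^2\le n$.

## 3 Encoding Space

Both encoding sets are convex bodies, and $\mathcal X_{\sf RF}\subset\mathcal X_{\sf OC}\subset\{x:\max_l|x_l|\le2\}$. Both are invariant under the time shifts $x_l\mapsto e(l\tau)x_l$. If $x$ is uniform on any body with this invariance, averaging over $\tau$ gives
$$\mathbb Ex=0,\qquad \mathbb E[xx^{\sf T}]=0,\qquad \mathbb E[xx^{\sf H}]\text{ is diagonal}. \tag{3}$$

**Lemma 3.1.** At least half of the volume of $\mathcal X_{\sf OC}$ lies in the ball $\|x\|\le2$.

*Proof.* Let $x$ be uniform on $\mathcal X_{\sf OC}$. The variable $1+\mathrm{Re}\,s_x(0)$ is nonnegative, has mean $1$, and has a log-concave density. Such a variable has second moment at most $2$ [13]. By (3), its second moment equals $1+\frac12\mathbb E\|x\|^2$. Hence $\mathbb E\|x\|^2\le2$, and Markov's inequality gives the claim. ∎

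It is shown in [3] that $\mathcal X_{\sf RF}$ is the intersection of all phase rotations of $\mathcal X_{\sf OC}$. This intersection never costs much volume.

**Proposition 3.2.** For every $\Lambda$, we have $L_{\sf OC}\le L_{\sf RF}\lesssim L_{\sf OC}$.

*Proof.* The first inequality follows from the inclusion. For the second, we use two facts about a convex body $S\subset\mathbb R^d$.

- If $S$ has centroid $0$, then $\mathrm{vol}(S\cap-S)\ge2^{-d}\mathrm{vol}(S)$ [14].
- The covariance $\Sigma$ of the uniform law on $S$ satisfies $(\det\Sigma)^{1/2}\le e^{O(d)}\mathrm{vol}(S)$. This is the slicing theorem [15].

Take $S=\mathcal X_{\sf OC}\cap-\mathcal X_{\sf OC}$, so that $\mathrm{vol}(S)\ge4^{-n}\mathrm{vol}(\mathcal X_{\sf OC})$. Let $U,U'$ be independent and uniform on $S$. By (3), $U$ and $jU'$ have the same real covariance $\Sigma$. The density of $U-jU'$ is even and log-concave, so it is largest at $0$. Therefore
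$$\frac{\mathrm{vol}(S\cap jS)}{\mathrm{vol}(S)^2}\ge e^{-h(U-jU')}\ge\det(4\pi e\Sigma)^{-1/2}\ge\frac{e^{-O(n)}}{\mathrm{vol}(S)} .$$
Since $S\cap jS\subset\sqrt2\,\mathcal X_{\sf RF}$, the result follows. ∎

## 4 Lower and Upper Bounds on the Volume

### 4.1 Gaussian Inputs

Let $g\sim\mathcal{CN}(0,I)$. For an *amplitude profile* $a\in[0,\infty)^\Lambda$, put
$$f_a(t)=n^{-1/2}\sum_{l\in\Lambda}a_lg_le(lt).$$
For the all-ones profile, $f_{\bf 1}(t)\sim\mathcal{CN}(0,1)$ at each $t$.

As in Gluskin's method [8], we bound volumes from below by Gaussian probabilities. We use the *Gaussian correlation inequality* [16]: under a centered Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

**Lemma 4.1.** Suppose that $\mathbb P(\|f_a\|_\infty\le1)\ge e^{-\eta n}$, where $0<\eta\le1$. Then
$$C_{\sf RF}(\rho)\ge\frac1n\sum_l\log(1+\rho a_l^2)-3\sqrt\eta,\qquad \log L_{\sf RF}\le-\frac2n\sum_l\log a_l+3\sqrt\eta .$$

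*Proof.* Let $\tilde g$ be $g$ conditioned on the event, and send $x_l=a_l\tilde g_l/\sqrt n$. Then $x\in\mathcal X_{\sf RF}$.

Put $v_l=\mathbb E|\tilde g_l|^2$. The relative entropy of $\tilde g$ with respect to $g$ is at most $\eta n$. Since $h(\tilde g)\le\sum_l\log(\pi ev_l)$, it is also at least
$$\sum_l(v_l-1-\log v_l)\ge\tfrac12\sum_l(1-v_l)_+^2 .$$
Hence $\sum_l(1-v_l)_+\le n\sqrt{2\eta}$.

The density of $y$ is at most $e^{\eta n}$ times the Gaussian density with variances $\sigma^2+a_l^2/n$. Taking logarithms and expectations gives
$$h(y)\ge\sum_l\log\big(\pi e(\sigma^2+a_l^2/n)\big)-(\eta+\sqrt{2\eta})\,n .$$
Subtracting $h(\sigma w)$ proves the first claim. The case $\sigma=0$, with $h(x)\le\log\mathrm{vol}(\mathcal X_{\sf RF})$, proves the second. ∎

### 4.2 Lower Bound on $\mathrm{vol}(\mathcal X_{\sf RF})$

For a finite subset $B$ of an abelian group, let $\mathsf E(B)$ count the solutions of $s_1+s_2=s_3+s_4$ in $B$. The Balog–Szemerédi–Gowers theorem and the Plünnecke–Ruzsa inequalities [17, Ch. 2 and 6] give the following.

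**(BSG)** If $\mathsf E(B)\ge|B|^3/Q_0$ with $Q_0\ge2$, then some $B'\subset B$ satisfies $|B'|\ge Q_0^{-O(1)}|B|$ and $|B'+B'-B'|\le Q_0^{O(1)}|B'|$.

We apply this to a set of time instants. Averaging a Gaussian waveform over $B'$ leaves peaks that can be controlled block by block, and the number of blocks does not depend on the width of the band.

**Lemma 4.2.** There is an absolute constant $c_0\ge2$ with the following property. For every nonempty $\Gamma\subset\Lambda$, with $\kappa'=\kappa'(\Gamma)$, there is a profile $a\in[0,1]^\Lambda$ such that
$$\sum_{l\in\Gamma}a_l\ge\frac{|\Gamma|}{2\sqrt{\kappa'}},\qquad \mathbb P\Big(\|f_a\|_\infty^2\le c_0\log\frac{2\kappa'}\eta\Big)\ge e^{-\eta n}\quad\text{for all }0<\eta\le1 .$$

*Proof.* Write $m=|\Gamma|$ and $D=D_\Gamma$. Let $k$ attain the minimum in $\kappa'$, and put $\epsilon=p_k^{1/(2k)}$, so that $\kappa'=k/\epsilon^2$.

Let $\mathcal G\subset\mathbb R/\mathbb Z$ be the cyclic group of order $M=8k\max\Lambda$, with uniform probability $\mu$. The $\mu$-averages of $|D|^2$ and $|D|^{2k+2}$ equal their integrals. By Bernstein's inequality, $\|s_x\|_\infty\le2\max_{\mathcal G}|s_x|$ for all $x$.

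*Step 1: a structured set of instants.* Let $B=\{s\in\mathcal G:|D(s)|\ge\epsilon/2\}$. Since $m\int|D|^2=1$,
$$\epsilon^{2k}=m\int|D|^{2k+2}d\mu\le(\epsilon/2)^{2k}+m\mu(B).$$
Hence $m\mu(B)\ge(\epsilon/2)^{2k}$.

Put $\omega=\overline D/|D|$ on $B$. For any nonempty $B'\subset B$, define
$$b_{B'}(l)=\frac1{|B'|}\sum_{s\in B'}\omega(s)e(ls).$$
Then
$$\frac1m\sum_{l\in\Gamma}b_{B'}(l)=\frac1{|B'|}\sum_{s\in B'}|D(s)|\ge\frac\epsilon2 . \tag{4}$$

Sets of large values such as $B$ have large energy, a principle due to Shkredov [18]. Here, (4), Hölder's inequality and orthogonality give
$$m(\epsilon/2)^4\le\sum_{l=1}^M|b_B(l)|^4\le\frac{\mathsf E(B)}{\mu(B)|B|^3}.$$
Thus $\mathsf E(B)\ge(\epsilon/2)^{2k+4}|B|^3$. By (BSG), there are $B'\subset B$ and $Q\ge1$ with
$$\mu(B')\ge\frac1{mQ},\qquad|B'+B'-B'|\le Q|B'|,\qquad\log Q\lesssim k\log(2/\epsilon).$$

*Step 2: the profile.* Take $a_l=|b_{B'}(l)|/\sqrt k$. The first claim follows from (4). The process $\sqrt k\,f_a$ has the same law as
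$$f(t)=\frac1{|B'|}\sum_{s\in B'}\omega(s)f_{\bf 1}(t+s).$$

*Step 3: the peaks.* We use Ruzsa's covering argument. Choose a maximal family of disjoint translates $\tau_i+B'$. There are at most $mQ$ of them, and by maximality the blocks $T_i=\tau_i+B'-B'$ cover $\mathcal G$. Jensen's inequality gives
$$\max_{t\in T_i}e^{|f(t)|^2/2}\le\frac1{|B'|}\sum_{s\in\tau_i+B'+B'-B'}e^{|f_{\bf 1}(s)|^2/2}.$$
The right side has mean at most $2Q$. Hence the event
$$\max_{T_i}|f|^2\le2\log(4Q^2/\eta)$$
has probability at least $1-\eta/(2Q)$.

These events are symmetric and convex in $g$. By the correlation inequality, they all hold with probability at least $(1-\eta/(2Q))^{mQ}\ge e^{-\eta n}$. In that case
$$\|f\|_\infty^2\le8\log(4Q^2/\eta)\lesssim k\log(2\kappa'/\eta).$$
Dividing by $k$ completes the proof. ∎

One such profile may leave most tones empty. A weighted sum of them reaches every tone.

**Proposition 4.3.** For every $\Lambda$, we have $L_{\sf RF}\lesssim K'(1+\log K')^5$.

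*Proof.* Let $a^\Gamma$ be the profile of Lemma 4.2 divided by $\sqrt{1+\log\kappa'(\Gamma)}$. Put $\beta(u)=2\sqrt{u(1+\log u)}$. Then $a^\Gamma\in[0,1]^\Lambda$, its mean over $\Gamma$ is at least $1/\beta(\kappa'(\Gamma))$, and
$$\mathbb P\big(\|f_{a^\Gamma}\|_\infty^2\le c_0\log(e/\eta)\big)\ge e^{-\eta n}. \tag{5}$$

Define decreasing sets by $\Gamma_1=\Lambda$ and
$$\Gamma_{i+1}=\{l:\ a^{\Gamma_1}_l+\dots+a^{\Gamma_i}_l<1\},$$
stopping at the empty set. A tone collects at most $2$ during the steps in which it belongs to $\Gamma_i$, so $\sum_i\sum_{l\in\Gamma_i}a^{\Gamma_i}_l\le2n$. A step with $|\Gamma_i|\ge m$ contributes at least $m/\beta(\kappa'_m)$ to this sum. The number of such steps is therefore at most
$$J_m=2n\,\beta(\kappa'_m)/m .$$
In particular, the procedure stops. Let $J(l)$ be the last $i$ with $l\in\Gamma_i$. Then $\sum_{i\le J(l)}a_l^{\Gamma_i}\ge1$, and the $m$-th largest of the numbers $J(l)$ is at most $J_m$.

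Let $\theta_i=c/(i\log^2(ei))$, where the absolute constant $c>0$ is chosen so that $\sum_i\theta_i\sqrt{c_0\log(2ei^2)}\le1$. Put $a=\sum_i\theta_ia^{\Gamma_i}$. Then $a_l\ge\theta_{J(l)}$.

Apply (5) to $\Gamma_i$ with $\eta=1/(2i^2)$. Since $f_a$ is linear in $a$, the correlation inequality gives $\mathbb P(\|f_a\|_\infty\le1)\ge e^{-n}$. By Lemma 4.1,
$$\log L_{\sf RF}\le O(1)+\frac2n\sum_{m=1}^n\big(\log J_m+2\log(1+\log J_m)\big).$$
From $n!\ge(n/e)^n$ and the concavity of the logarithm,
$$\frac1n\sum_m\log J_m\le\tfrac12\log K'+\tfrac12\log(1+\log K')+O(1).$$
Applying concavity once more, to the terms $\log(1+\log J_m)$, gives the result. ∎

### 4.3 Upper Bound on $\mathrm{vol}(\mathcal X_{\sf OC})$

We integrate the waveform against a nonnegative weight. This is the classical Riesz product method, and exponential weights for random polynomials go back to Salem and Zygmund [19]. Here the weight is built from the channel noise, and the waveform is the receiver's estimate.

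Fix $\Gamma\subset\Lambda$ with $|\Gamma|=m$. A subscript $\Gamma$ on a vector means that its other coordinates are set to zero. Let
$$G(t)=\sqrt{2/m}\;\mathrm{Re}\sum_{l\in\Gamma}w_le(lt).$$
This is a stationary Gaussian process with unit variance and covariance $r=\mathrm{Re}\,D_\Gamma$.

Let $H_q$ be the orthonormal Hermite polynomials, and let
$$\phi=1-\lambda H_1+\sum_{q\ge2}\phi_qH_q$$
be a nonnegative function in Gaussian $L^2$. Put $Z=\int\phi(G(t))\,dt$, so that $\mathbb EZ=1$.

The Fourier coefficients of $\phi(G(t))$ on $\Lambda$ form the vector $-\lambda w_\Gamma/\sqrt{2m}+\xi$, where $\xi$ comes from the terms with $q\ge2$. Since $\mathbb E[H_q(G(t))H_{q'}(G(t'))]=\delta_{qq'}\,r(t-t')^q$, we have
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2=\sum_{q\ge2}\phi_q^2\sum_{l\in\Lambda}\widehat{r^q}(l). \tag{6}$$
Thus $\xi$ is the in-band distortion of the nonlinearity $\phi$. The inequality $\int(1+\mathrm{Re}\,s_x)\,\phi(G)\,dt\ge0$ now reads
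$$\frac\lambda{\sqrt{2m}}\langle x,w_\Gamma\rangle\le Z+\langle x,\xi\rangle\qquad\text{for all }x\in\mathcal X_{\sf OC}. \tag{7}$$

**Proposition 4.4.** Let $x$ be any input supported on $\mathcal X_{\sf OC}$. Put $\hat x=\mathbb E[x|y]$ and $v(\rho)=\mathbb E\|\hat x-x\|^2/(n\sigma^2)$. Then $v(\rho)\le1$, and for every nonempty $\Gamma\subset\Lambda$,
$$v(\rho)\le1-\frac{|\Gamma|}n+4\Big(\frac\rho{\kappa(\Gamma)}\Big)^{1/4}.$$

*Proof.* Put $d=\hat x-x$ and $\kappa=\kappa(\Gamma)$. Comparison with the estimator $y_l$ gives $\mathbb E|d_l|^2\le\sigma^2$. Hence $v\le1$, and we may assume that $\rho/\kappa\le4^{-4}$.

By convexity, $\hat x\in\mathcal X_{\sf OC}$. Apply (7) to $\hat x$ and take expectations. The vectors $w$ and $\xi$ are centered and independent of $x$, so we may replace $\hat x$ by $d$ on both sides.

We have $\sigma w=(y-\hat x)+d$, and $d$ is orthogonal to every function of $y$. Hence $\mathbb E\langle d,w_\Gamma\rangle=\mathbb E\|d_\Gamma\|^2/\sigma$. With the Cauchy–Schwarz inequality, this gives
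$$\frac{\mathbb E\|d_\Gamma\|^2}{n\sigma^2}\le\frac{\sqrt{2m/n}}\lambda\Big(\sqrt\rho+\sqrt{\mathbb E\|\xi\|^2}\Big). \tag{8}$$

Take $\phi(u)=e^{-\lambda u-\lambda^2/2}$ with $\lambda^4=\rho\kappa/e$. Then $\phi_q^2=\lambda^{2q}/q!$ and $e\lambda^2/\kappa\le1/2$. By Cauchy–Schwarz, Parseval and the definition of $\kappa$,
$$\sum_{l\in\Lambda}\widehat{r^{k+1}}(l)\le\sqrt{np_k(\Gamma)/m}\le\sqrt{n/m}\,(k/\kappa)^k .$$
Using $k^k\le e^kk!$ in (6), we obtain
$$\mathbb E\|\xi\|^2\le\sqrt{\frac nm}\,\lambda^2\sum_{k\ge1}\frac{(e\lambda^2/\kappa)^k}{k+1}\le\sqrt{\frac nm}\,\frac{e\lambda^4}\kappa=\rho\sqrt{\frac nm}.$$
So the right side of (8) is at most $2\sqrt{2\rho}/\lambda\le4(\rho/\kappa)^{1/4}$. The tones outside $\Gamma$ contribute at most $1-m/n$ to $v$. ∎

The I-MMSE identity [20] states that
$$\frac1nI(x;y)=\int_{-\infty}^{\log\rho}v(e^u)\,du . \tag{9}$$

**Proposition 4.5.** For every $\Lambda$, we have $L_{\sf OC}\gtrsim K/(1+\log K)^8$.

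*Proof.* Let $x$ be uniform on $\mathcal X_{\sf OC}$. Letting $\rho\to\infty$ in (1) and (9) gives
$$\log L_{\sf OC}\ge\int_0^\infty(1-v(e^u))\,du-\int_{-\infty}^0v(e^u)\,du .$$
The last integral is at most $16$, by Proposition 4.4 with $\Gamma=\Lambda$.

The numbers $u_m=\log\kappa_m$ are nonincreasing in $m$. Let $m(u)$ count the indices $m$ with $u_m\ge u+8\log(1+u)$. If $m(u)\ge1$, then some $\Gamma$ has $|\Gamma|\ge m(u)$ and $\kappa(\Gamma)\ge e^u(1+u)^8$. Proposition 4.4 then gives
$$1-v(e^u)\ge m(u)/n-4(1+u)^{-2}.$$
This also holds when $m(u)=0$.

The index $m$ is counted in $m(u)$ whenever $0\le u\le u_m-8\log(1+u_m)$. Integrating and using concavity, we get
$$\log L_{\sf OC}\ge\log K-8\log(1+\log K)-20 .$$
This proves the claim. ∎

## 5 Capacity Results

### 5.1 Bounds at a Fixed SNR

**Proposition 5.1.** Let $\kappa=\kappa(\Lambda)$ and $\kappa'=\kappa'(\Lambda)\le\kappa^2$. For every $\rho>0$,
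$$\frac{\min\{\rho,1\}}{\kappa'\log(2\kappa')}\lesssim C_{\sf RF}(\rho)\le C_{\sf OC}(\rho)\le16\Big(\frac\rho\kappa\Big)^{1/4}.$$

*Proof.* The upper bound follows from (9) and Proposition 4.4 with $\Gamma=\Lambda$.

For the lower bound, take the profile $a$ of Lemma 4.2 with $\Gamma=\Lambda$. It satisfies $\frac1n\sum_la_l^2\ge1/(4\kappa')$. Let $\eta=\delta/\kappa'^4$ with $0<\delta\le1$, and let $u=c_0\log(2\kappa'/\eta)\ge1$. Apply Lemma 4.1 to $a/\sqrt u$. Since $\log(1+z)\ge z/2$ on $[0,1]$,
$$C_{\sf RF}(1)\ge\frac1{8u\kappa'}-\frac{3\sqrt\delta}{\kappa'^2}.$$
For a small absolute constant $\delta$, the second term is at most half of the first. This settles $\rho=1$.

For a fixed input, the mutual information is increasing and concave in $\rho$ [20], and it vanishes at $0$. The bound for all $\rho$ follows. ∎

**Proposition 5.2.** Fix $\rho>0$. For any family of allocations, the following are equivalent:

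1. $C_{\sf RF}(\rho)$ is bounded away from zero;
2. $C_{\sf OC}(\rho)$ is bounded away from zero;
3. $p_1(\Lambda)$ is bounded away from zero.

*Proof.* By (2), condition 3 holds if and only if $\kappa$ is bounded, and this holds if and only if $\kappa'$ is bounded. Now apply Proposition 5.1. ∎

By (BSG) and Freiman's theorem [17], condition 3 describes the shape of the allocation. It says that a fixed fraction of the tones lies in a generalized arithmetic progression of bounded rank and size $O(n)$.

### 5.2 Bounds at High SNR

**Proposition 5.3.** For every allocation,
$$\frac K{(1+\log K)^8}\lesssim L_{\sf OC}\le L_{\sf RF}\lesssim K'(1+\log K')^5\lesssim K^2(1+\log K)^5 .$$
In particular, either loss is bounded if and only if $K$ is. Neither the exponent $1$ on the left nor the exponent $2$ on the right can be improved.

*Proof.* The inequalities follow from Propositions 4.3 and 4.5 and from $K'\le K^2$.

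For the exponent $1$, take the Golomb rulers of Proposition 6.3 below. They have $L_{\sf RF}\sim\log n$, while $K\ge\log(n/2)$ by (2).

For the exponent $2$, take $\Lambda=\{3,3^2,\dots,3^n\}$ and $x\in\mathcal X_{\sf OC}$. Integrating $1+\mathrm{Re}\,s_x$ against the Riesz product $\prod_{l\in\Lambda}(1-\cos(2\pi lt+\arg x_l))$ gives $\sum_l|x_l|\le2$. This $\ell_1$-ball has volume $(8\pi)^n/(2n)!$. Hence $L_{\sf OC}\ge n/(2e)\ge K^2/(2e)$. ∎

When $K'$ is much larger than $K$, these bounds do not determine the order of the loss. We leave that case open.

## 6 Scattered Tones and the PAPR Problem

For pseudorandom allocations we can find the loss together with its leading constant. The upper bound is the argument of [6], [8] with the constant tracked.

**Proposition 6.1.** If $\Lambda\subset[N]$ and $\ell=\log(N/n)\ge4$, then $L_{\sf RF}\le\ell+O(\log\ell)$.

*Proof.* Take $\lceil N\ell\rceil$ equally spaced instants. By Bernstein's inequality, the maximum of $|f_{\bf 1}|$ over them is at least $(1-\pi/\ell)\|f_{\bf 1}\|_\infty$.

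Let $u^2=\ell+3\log\ell$. At each instant, $\mathbb P(|f_{\bf 1}(t)|>u)=n/(N\ell^3)$. By the correlation inequality, no instant exceeds $u$ with probability at least $e^{-4n/\ell^2}$. Lemma 4.1, with $a_l=(1-\pi/\ell)/u$, gives
$$L_{\sf RF}\le u^2(1-\pi/\ell)^{-2}e^{6/\ell}=\ell+O(\log\ell).$$
This completes the proof. ∎

The optical signal is at baseband, so second-order products also matter. Let $p_+$ be the fraction of pairs $l,l'\in\Lambda$ with $l+l'\in\Lambda$.

**Proposition 6.2.** Let $p=\max\{p_1,p_+\}$, and suppose that $\ell=\log(1/p)\ge4$. Then $L_{\sf OC}\ge\ell-O(\log\ell)$. The same bound holds for $L_{\sf RF}$ with $p=p_1$.

*Proof.* We use Section 4.3 with $\Gamma=\Lambda$. Choose $\tau>0$ with $\mathbb P(G(0)<-\tau)=p\ell^2$, so that $\tau^2/2=\ell-O(\log\ell)$. Take
$$\phi=\mathbf 1_{(-\infty,-\tau)}/(p\ell^2).$$
Then $\lambda=\mathbb E[-G(0)\mid G(0)<-\tau]\ge\tau$, and $\sum_q\phi_q^2\le1/(p\ell^2)$.

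We have $\sum_{l\in\Lambda}\widehat{r^q}(l)=n\int r^{q+1}dt$. This equals $\frac34p_+$ for $q=2$, and it is at most $p_1$ for $q\ge3$. By (6), $\mathbb E\|\xi\|^2\le\ell^{-2}$.

Let $\mathcal X'=\mathcal X_{\sf OC}\cap\{\|x\|\le2\}$. Inequality (7) bounds its Gaussian width:
$$\mathbb E\sup_{x\in\mathcal X'}\langle x,w\rangle\le\frac{\sqrt{2n}}\tau\Big(1+\frac2\ell\Big).$$
By Urysohn's inequality [21], the ball has the smallest Gaussian width among bodies of a given volume. Let $R$ be the radius of the ball with the volume of $\mathcal X'$. Its width is $R\,\mathbb E\|w\|\ge R\sqrt{n-1/2}$.

Lemma 3.1 gives $\mathrm{vol}(\mathcal X_{\sf OC})\le2(\pi R^2)^n/n!$. Therefore
$$L_{\sf OC}\ge2^{-1/n}R^{-2}\ge2^{-1/n}\Big(1-\frac1{2n}\Big)\Big(1+\frac2\ell\Big)^{-2}\frac{\tau^2}2 .$$
Since $n\ge1/p_1\ge e^\ell$, the right side is $\ell-O(\log\ell)$.

For RF, translate $\Lambda$ by $\max\Lambda$. This changes neither $\mathcal X_{\sf RF}$ nor $p_1$, and it makes $p_+=0$. Now use $L_{\sf RF}\ge L_{\sf OC}$ for the translated set. ∎

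**Proposition 6.3.** In each case below, both $L_{\sf RF}$ and $L_{\sf OC}$ equal $\ell+O(\log\ell)$ as $\ell\to\infty$.

1. $\Lambda$ is a uniformly random $n$-subset of $[N]$, with $N\le n^2$ and $\ell=\log(N/n)$. The conclusion holds with probability $1-O(1/\ell)$.
2. $\Lambda\subset[O(n^2)]$ is a Golomb ruler, meaning that its nonzero differences are distinct, and $\ell=\log n$.
3. $\Lambda$ is the set of primes up to $N$, and $\ell=\log\log N$.

*Proof.* Proposition 6.1 gives the upper bounds, using $n\sim N/\log N$ in case 3. By Proposition 6.2, it remains to show that $p_1,p_+\lesssim\ell e^{-\ell}$.

In case 1, any $i$ given distinct tones all lie in $\Lambda$ with probability at most $(n/N)^i$. The equation $l_1+l_2=l_3+l_4$ has at most $2n^2$ solutions in $\Lambda$ with $\{l_1,l_2\}=\{l_3,l_4\}$. Of its other solutions in $[N]$, at most $2N^2$ take three distinct values and at most $N^3$ take four. Hence
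$$\mathbb Ep_1\le2/n+2/N+n/N .$$
The same count gives $\mathbb Ep_+\le1/N+n/N$. Both are $O(n/N)$, and Markov's inequality applies.

In case 2, each integer has at most two ordered representations as $l+l'$. Hence $p_1,p_+\le2/n$.

In case 3, the classical sieve bound [22, Ch. 7] gives additive energy $O(N^3/\log^4N)$, so $p_1\lesssim1/\log N$. A sum of two primes is prime only if one of them is $2$, so $p_+\le2/n$. ∎

By Proposition 6.1, a random allocation is thus asymptotically the worst choice of $n$ tones out of $N$. The peaks also cannot be removed by coding at any fixed rate.

**Proposition 6.4.** Fix a finite constellation $\mathcal A\subset\mathbb C$ and a rate $R>0$. There is $c=c(\mathcal A,R)>0$ such that, for every $\Lambda$, every code in $\mathcal A^\Lambda$ with at least $e^{Rn}$ words contains a word $x$ with
$$\|s_x\|_\infty^2/n\ge c\,\kappa(\Lambda)\ge c\log(1/p_1).$$

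*Proof.* Let $Pn$ be the largest value of $\|s_x\|_\infty^2$ on the code. Send a uniformly chosen codeword, with noise variance $\sigma_0^2$. For a small $\sigma_0=\sigma_0(\mathcal A,R)$, Fano's inequality applied to each symbol gives $H(x|y)\le Rn/2$. Hence $I(x;y)\ge Rn/2$.

Dividing the signal and the noise by $\sqrt{Pn}$ places the code in $\mathcal X_{\sf RF}$, with $\rho=P/\sigma_0^2$. Proposition 5.1 then gives
$$R/2\le16\big(P/(\sigma_0^2\kappa(\Lambda))\big)^{1/4}.$$
This is the first inequality, and the second follows from (2). ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inform. Control*, vol. 18, 1971.

[3] S. Haghighatshoar, P. Jung and G. Caire, "Capacity and degree-of-freedom of OFDM channels with amplitude constraint," arXiv:1605.02495.

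[4] B. S. Kashin, "Some properties of the space of trigonometric polynomials with a uniform norm," *Trudy Mat. Inst. Steklov.*, vol. 145, 1980.

[5] W. C. Babcock, "Intermodulation interference in radio systems," *Bell Syst. Tech. J.*, vol. 32, 1953.

[6] B. S. Kashin and V. N. Temlyakov, "The volume estimates and their applications," *East J. Approx.*, vol. 9, 2003.

[7] V. Temlyakov, "On the entropy numbers of the mixed smoothness function classes," arXiv:1602.08712.

[8] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[9] D. Bilyk, S. Neumayer and T. Ullrich, "The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$," arXiv:2611.09495.

[10] B. Kashin, S. Konyagin and V. Temlyakov, "Sampling discretization of the uniform norm," arXiv:2104.01229.

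[11] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," arXiv:1302.0084.

[12] H. Boche and B. Farrell, "On the peak-to-average power ratio reduction problem for orthogonal transmission schemes," arXiv:1208.5280.

[13] S. Karlin, F. Proschan and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, 1961.

[14] V. D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies," *Adv. Math.*, vol. 152, 2000.

[15] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.

[16] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[17] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

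[18] I. D. Shkredov, "On sets of large trigonometric sums," *Izv. Math.*, vol. 72, 2008.

[19] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[20] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[22] M. B. Nathanson, *Additive Number Theory: The Classical Bases*. Springer, 1996.
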